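# Covariance estimation with many missingness patterns: An exponential price and a threshold at one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance estimation in operator norm when each observation reveals one of $m$ subsets of the $d$ coordinates and an $\epsilon$ fraction of the observations is missing not at random. Verchand, Pensia, Haque and Kuditipudi merge estimates from the individual patterns at a cost of $\sqrt m$ for the mean, but $2^m$ for the covariance. We show that an exponential cost is unavoidable for every estimator, and we determine when it is paid. For every family of equally likely patterns and constant $\epsilon$, we identify the Gaussian minimax rate up to a factor $O(\log m)$ in terms of a deterministic *gluing constant*. This constant has a sharp threshold. If each coordinate is observed with probability at least $q>1/2$, it is at most $1/(2q-1)$. For every $q<1/2$, it is $2^{\Omega(m)}=d^{\Omega(1)}$ for $m\asymp\log d$ random patterns, although every pair of coordinates is observed with constant probability. Consequently, $O(\log(1/\rho))$ patterns can raise the sample complexity for error $\rho$ from $de^{1/\rho}$ to nearly $de^{1/\rho^2}$. For sub-Gaussian data, $O(\log d)$ patterns and contamination nearly as small as $d^{-1/2}$ can force constant error at every sample size. We complement these results with an efficient algorithm and a statistical query lower bound.

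## 1 Introduction

Incomplete data sets often consist of a modest number of recurring patterns. A survey may give each respondent one of several questionnaires, and a consortium may pool studies that measured different variables. If every pair of variables is sometimes recorded together and the data are missing completely at random (MCAR), the covariance can be estimated one entry at a time. We ask how the arrangement of the patterns affects estimation when some observations are missing not at random (MNAR).

We use the realizable contamination model of [MVBWS24], in the multi-pattern form of [VPHK26, Appendix F]. A *design* consists of distinct nonempty sets $S_1,\dots,S_m\subseteq[d]$, such that every pair of coordinates lies in some $S_a$, and a positive probability vector $\pi$ on $[m]$. Put $S_0=\emptyset$. An observation is generated as follows.

1. Draw $X\sim P$. Independently, declare the observation contaminated with probability $\epsilon\in(0,1/2]$.
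2. If it is not contaminated, draw $J\sim\pi$ independently of $X$. Otherwise, $J\in\{0,\dots,m\}$ has an arbitrary, unknown joint law with $X$.
3. Reveal $J$ and $X_{S_J}$.

The case $m=1$ is the all-or-nothing model. Giving the empty pattern positive MCAR probability only discards data, so our lower bounds cover that variant too.

For a class $\mathcal P$, let $\mathcal M_n(\mathcal P)$ be the infimal operator-norm error with which $\mathrm{Cov}(P)$ can be estimated from $n$ i.i.d. observations, with probability at least $2/3$, for all $P\in\mathcal P$ and all mechanisms. We consider
$$\mathcal P_{\rm G}=\{\mathsf N(0,\Sigma):0\prec\Sigma\preceq I\},\qquad \mathcal P_{\rm sg}=\{P:\mathbb E_Pe^{\langle u,X\rangle}\le e^{\|u\|^2/2}\text{ for all }u\}.$$

For $m=1$ and constant $\epsilon$, [VPHK26] show that the Gaussian covariance is estimable at rate $1/\log(n/d)$, quadratically faster than the mean. For general $m$, they estimate each pattern separately and return any parameter consistent with all the estimates. Their analysis loses a factor $O(\sqrt m)$ for the mean and $\min\{d,2^m\}$ for the covariance, and they leave the multi-pattern limits open. The discrepancy suggests our question.

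> *Can $m$ patterns really make covariance estimation exponentially harder? If so, which property of the patterns decides whether they do?*

### 1.1 Contributions

Let $\Pi_a$ be the coordinate projection onto $S_a$, and write $A_a=\Pi_aA\Pi_a$. For $L\ge1$, define the *gluing constants*
$$\kappa_L=\max\bigl\{\|A\|:\ A=A^\top,\ \|A_a\|\le1\text{ and }\|A_a\|_F^2\le L\text{ for all }a\in[m]\bigr\},\qquad \kappa=\kappa_\infty. \tag{1}$$
Let $q_i$ and $p_{ij}$ be the probabilities under $\pi$ that $i$, respectively both $i$ and $j$, are observed. Set $q=\min_iq_i$ and $p=\min_{i,j}p_{ij}$.

**A threshold at one half.** The table summarizes Theorems 3.2 and 3.3. In a random design, each coordinate enters each pattern independently with probability $q$. The last row assumes $\log^3d\le m\le d^{o(1)}$ and uses $R=\log d/\log(m/\log d)$.

| | $q>1/2$ | $q=1/2$ | $q<1/2$ |
|---|---|---|---|
| Bound on $\kappa$, every design | $\frac1{2q-1}$ | $2+\frac1p\log\frac dp$ | $\sqrt{d/p}$ |
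| Value of $\kappa$, random design | $\frac{1+o(1)}{2q-1}$ | $(2+o(1))R$ | $\bigl(\frac{1-q}q\bigr)^{(1+o(1))R}$ |

Below the threshold, $m\asymp\log d$ random patterns give $\kappa=d^{\Omega(1)}$. The largest gluing constant of an $m$-pattern design is $2^{\Theta(m)}$.

**Gaussian data.** Fix $\epsilon$, take $\pi$ uniform, and let $n\ge C(dm^2)^2$. For every design, with $L=\log n$,
$$1\wedge\frac{\kappa_L}{L}\ \lesssim\ \mathcal M_n(\mathcal P_{\rm G})\ \lesssim\ \log(2m)\,\frac{\kappa_L}{L}.$$
The exponential loss therefore belongs to the problem, and no other estimator avoids it. Theorem 4.1 gives the general statement.

**Sub-Gaussian data.** Up to a factor $m$ in either direction, the error that remains as $n\to\infty$ is $1\wedge\epsilon\kappa$ (Theorem 4.3). Below the threshold, a polynomially small MNAR fraction can prevent accurate estimation altogether.

**Computation.** We attain error $O(\kappa\log(2m)/L)$ with $\mathrm{poly}(m,d^L)$ samples and time (Theorem 5.1). Theorem 5.2 gives a statistical query (SQ) lower bound at error $\kappa_L/L$. Thus the gluing constant also enters the *exponent* of the computational sample complexity.

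### 1.2 Further related work

**Missing data.** The closest work is [VPHK26]. Diakonikolas, Kane and Pittas [DKP26] study all-or-nothing mean estimation. Caramanis, Kalavasis and Kouridakis [CKK26] allow all $2^d$ patterns and prove exponential sample lower bounds for mean estimation and regression at error below $c\epsilon$. For small $\epsilon$ and constant $q$, they show that error $O(\epsilon)$ remains achievable for the mean. The obstruction we study needs only $O(\log d)$ patterns and has no counterpart for vectors, since $q\|v\|^2\le\max_a\|\Pi_av\|^2$. For covariance estimation under MCAR, see [Lou14, CZ16].

**Principal submatrices.** Norms of random submatrices of a *fixed* matrix are well studied; see, for example, [Tro08]. In (1), the matrix is chosen after the subsets. Blekherman, Dey, Molinaro and Sun [BDMS20] ask how well semidefiniteness of principal submatrices approximates the semidefinite cone in Frobenius distance. Our upper bounds begin with the same averaging of submatrices.

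**Origins of the techniques.** The constant $\kappa$ has the form of the negative-weight adversary bound in quantum query complexity [HLS07]. Our lower bound on it truncates an operator that Friedgut [Fri08] used to study intersecting families. The instability we find resembles the Wiener–Pitt phenomenon, in which a multiplier bounded away from zero has no controlled inverse [Nik99]. Our Gaussian hard instances use the hidden-direction method [DKS17, VPHK26], with moments matched by duality as in [DKPZ21].

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and identify $A_a$ with a principal submatrix when convenient. Unless indicated otherwise, $c,C>0$ are universal constants. An *atom* is a maximal set of coordinates that belong to exactly the same patterns. There are $k\le\min\{d,2^m\}$ atoms, and $D$ is the size of the smallest. Finally,
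$$\pi_{\min}=\min_a\pi_a,\qquad \gamma=\log(1+2\epsilon/\pi_{\min})\ge\epsilon .$$

## 2 Background

For a function $f$ of $x_{S_a}$, define the observable variable
$$Y_f=\frac{f(X)\mathbf 1\{J=a\}}{(1-\epsilon)\pi_a}.$$
The probability $\mathbb P(J=a\mid X)$ lies between $(1-\epsilon)\pi_a$ and $(1-\epsilon)\pi_a+\epsilon$. Hence
$$\mathbb E_Pf\le\mathbb EY_f\le e^\gamma\,\mathbb E_Pf\quad\text{if }f\ge0,\qquad\text{and}\qquad \mathbb EY_f^2\le4\pi_{\min}^{-2}\,\mathbb E_Pf^2\quad\text{for all }f. \tag{2}$$
In particular, for $f\ge0$,
$$|\hat\mu-\mathbb EY_f|\le\tfrac\epsilon2\mathbb E_Pf\quad\Longrightarrow\quad e^{-2\gamma}\mathbb E_Pf\le\hat\mu\le e^{2\gamma}\mathbb E_Pf. \tag{3}$$

We use four standard facts.

**Fact 2.1** (Median of means [LM19]). For $\delta\le1/2$, $n\ge C\log(1/\delta)$ copies of $Y$ suffice to estimate $\mathbb EY$ within $C\sqrt{\mathrm{Var}(Y)\log(1/\delta)/n}$ with probability $1-\delta$.

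**Fact 2.2** (Gaussian polynomials [OD14, Chapter 11]). A polynomial $f$ of degree at most $L$ in a Gaussian vector satisfies $\|f\|_4\le3^{L/2}\|f\|_2$, and hence $\|f\|_2\le3^L\|f\|_1$. Suppose $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\nu I$, and $\psi$ is orthogonal to all polynomials of degree at most $L$. Then $|\mathbb E\psi(\xi)\psi(\xi')|\le|\nu|^{L+1}\mathbb E\psi(\xi)^2$.

**Fact 2.3** (Rudelson's inequality [Ver12, Theorem 5.45]). Let $U$ have $d\ge2$ rows $\Phi_i/\sqrt d$, where the $\Phi_i$ are independent and $\mathbb E\Phi_i\Phi_i^\top=I$. Its singular values satisfy
$$\mathbb E\max_j|\sigma_j(U)-1|\le C\sqrt{d^{-1}\log d\cdot\mathbb E\max_i\|\Phi_i\|^2}.$$

**Fact 2.4** (Nets and packings). The unit sphere of $\mathbb R^d$ has a subset $\mathcal N$ of size at most $9^d$ with $\|A\|\le2\max_{v\in\mathcal N}|v^\top Av|$ for all symmetric $A$ [Ver12]. For $\nu\in(0,1)$, random selection gives $\lfloor e^{\nu^2D/4}\rfloor$ unit vectors in $\mathbb R^D$ with pairwise inner products in $[-\nu,\nu]$.

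An SQ algorithm with tolerance $\tau$ adaptively submits $[-1,1]$-valued functions of one observation. It receives their expectations up to an adversarial error of at most $\tau$. As usual, $\tau^{-2}$ plays the role of the sample size [FGRVX17].

## 3 The gluing constant

We first record that only the atoms matter. The proofs for this section are in Appendix A.

**Lemma 3.1.** Keeping a single coordinate from each atom does not change $\kappa_L$. Consequently, $\kappa_L=\kappa$ for $L\ge k$. Moreover, $1\le\kappa_L\le\kappa_{L'}\le\sqrt{L'/L}\,\kappa_L$ for $1\le L\le L'$.

### 3.1 Warm-up: Why one half?

Let $A$ be symmetric with $\|A_a\|\le1$ for all $a$, and put $\theta=(1-q)/q$. Draw $J\sim\pi$ and let $W=\Pi_J\,\mathrm{diag}(1/q_i)$. Then
$$\mathbb EW=I,\qquad \mathbb EW^2\preceq I/q,\qquad \mathbb E(W-I)^2\preceq\theta I.$$
On symmetric matrices, define $\mathcal TB=\mathbb E[(W-I)B(W-I)]$. This map multiplies entry $(i,j)$ by $p_{ij}/(q_iq_j)-1$.

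For a unit vector $v$ we have $|v^\top(\mathcal TB)v|\le\|B\|\,\mathbb E\|(W-I)v\|^2$. Also, $A+\mathcal TA=\mathbb E[WAW]$, and $Wv$ is supported on a single pattern. Therefore
$$\|\mathcal TB\|\le\theta\|B\|,\qquad \|A+\mathcal TA\|\le1/q. \tag{4}$$
The identity $A=\sum_{t<r}(-\mathcal T)^t(A+\mathcal TA)+(-\mathcal T)^rA$ now gives
$$\|A\|\le\frac1q\sum_{t=0}^{r-1}\theta^t+\|\mathcal T^rA\|. \tag{5}$$
If $q>1/2$, then $\theta<1$, and letting $r\to\infty$ proves $\kappa\le1/(2q-1)$.

To see why the divergence for $q<1/2$ is real, identify each coordinate with its membership vector in $\{0,1\}^m$. On the full $q$-biased cube, consider the operator with eigenvalue $(-1/\theta)^t$ on characters of degree $t$. Its kernel vanishes on every intersecting pair [Fri08], so all of its pattern blocks are zero.

A design contains only intersecting pairs, so we cannot use this operator directly. When $\theta>1$, however, the operator is close to its low-degree part. Low-degree characters remain nearly orthonormal on a small random subset of the cube, and such a subset can be pairwise intersecting. Lemma A.1 turns this idea into a lower bound with exactly the geometric sum in (5).

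### 3.2 Main results

**Theorem 3.2** (All designs).

(a) $\kappa_L\le\sqrt{(L\wedge k)/p}$ and $\kappa\le\sqrt m\,2^{m/2}$.

(b) If $q>1/2$, then $\kappa\le1/(2q-1)$.

(c) If $q\ge1/2$, then $\kappa\le2+p^{-1}\log(k/p)$.

**Theorem 3.3** (Random designs). Fix $q_0\in(0,1)$ and put $\theta_0=(1-q_0)/q_0$. Place each coordinate in each of $m$ sets independently with probability $q_0$, take $\pi$ uniform, and let $d\to\infty$. In both cases below, the sets form a design with probability tending to one.

(a) Suppose $\log^3d\le m\le d^{o(1)}$, and let $R=\log d/\log(m/\log d)$. Then, in probability,
$$\kappa\to\frac1{2q_0-1}\ \ \text{if }q_0>\tfrac12,\qquad \frac\kappa R\to2\ \ \text{if }q_0=\tfrac12,\qquad \frac{\log\kappa}R\to\log\theta_0\ \ \text{if }q_0<\tfrac12.$$

(b) Suppose $q_0<1/2$ and $m=\lceil K\log d\rceil$ for a constant $K\ge17/q_0^2$. Let $\alpha\in(0,1]$ satisfy $\alpha\log(e^3K/\alpha)<1$. With probability tending to one,
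$$q\ge q_0-\sqrt{2/K},\qquad p\ge q_0^2/2,\qquad \kappa\ge d^{\alpha\log\theta_0-o(1)}.$$

Part (b) has three consequences.

- Taking $K$ large shows that $\kappa=d^{\Omega(1)}$ occurs with $q$ arbitrarily close to $1/2$.
- Fixing $q_0$ and $K$ and taking $d=\lfloor e^{m/K}\rfloor$ gives $\kappa\ge2^{cm}$ for all large $m$. By Theorem 3.2(a), the worst case is $2^{\Theta(m)}$.
- For small $q_0$ and $K=17/q_0^2$, the value $\alpha=(1-\eta)/(2\log(1/q_0))$ is admissible. Thus, for each $\eta\in(0,1)$ and all large $d$, some design has
$$m=O_\eta(\log d),\qquad p\ge c_\eta,\qquad \kappa\ge d^{1/2-\eta}. \tag{6}$$

A small $q$ does not by itself force instability. The design that observes every pair among $k$ blocks has $q=2/k$ but $\kappa\le k$, by Lemma 3.1. Below the threshold, such a structured design is far more stable than a random one with few patterns.

A proposed design can also be checked in advance. Substituting $B=\mathrm{diag}(v)A\,\mathrm{diag}(v)$ and $w_i=v_i^2$ in $v^\top Av$ expresses $\kappa$ as a semidefinite program: maximize $\mathbf 1^\top B\mathbf 1$ over symmetric $B$ and probability vectors $w$, subject to $\pm B_a\preceq\mathrm{diag}(w)_a$ for all $a$.

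## 4 Information-theoretic limits

### 4.1 Gaussian data

If every block $\Sigma_a$ is estimated within $r$, any matrix consistent with these estimates is within $2\kappa r$ of $\Sigma$. One can sometimes do better. With roughly $e^L$ samples, a pattern cannot detect a variance change of order $\epsilon/L$ in one direction, but it can detect such changes in many more than $L$ directions at once. This is the source of the Frobenius constraint in (1).

**Theorem 4.1.** For every design and every integer $L\ge1$:

(a) If $n\ge C\,4^Ld/(\epsilon\pi_{\min})^2$, then $\mathcal M_n(\mathcal P_{\rm G})\le96\,\gamma\kappa_L/L$.

(b) If $n\le c\,4^LD/\epsilon^2$, then $\mathcal M_n(\mathcal P_{\rm G})\ge c\,(1\wedge\epsilon\kappa_L/L)$.

The two parts are proved in Appendices B.1 and C.2. When $n\ge Cd^2/(\epsilon\pi_{\min})^4$, both apply with values of $L$ of order $\log n$. By Lemma 3.1, the bounds then differ by $O(\gamma/\epsilon)$, which is $O(\log(2m))$ for constant $\epsilon$ and uniform $\pi$. If a fixed design is enlarged to have atoms of equal size, the same holds with $L\asymp\log(n/d)$ once $n/d$ is large.

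For $m=1$ we have $\kappa_L=1$ and $D=d$, so part (b) gives the lower bound $c\epsilon/\log(2+n\epsilon^2/d)$. Our hard instances are well conditioned, so this bound also holds in relative operator norm. At constant confidence, it closes the gap between the two bounds of [VPHK26, Theorem 3.2] for $\epsilon$ slightly above $\sqrt{d/n}$.

**Corollary 4.2.** Fix $\epsilon$ and take $\pi$ uniform.

(a) The supremum of $\limsup_n\mathcal M_n(\mathcal P_{\rm G})\log n$ over designs with $m$ patterns is $2^{\Theta(m)}$ as $m\to\infty$.

(b) Fix $\eta\in(0,1)$, let $\rho$ be sufficiently small, and let $d$ be a multiple of $\lceil\rho^{-2+\eta}\rceil$. There is a design with $m=O_\eta(\log(1/\rho))$ and $p\ge c_\eta$ for which error $\rho$ requires $n\gtrsim d\exp(\rho^{-2+\eta})$.

*Proof.* For (a), apply Theorem 4.1 with $L\ge k$, together with Theorems 3.2(a) and 3.3(b).

For (b), put $L=\lceil\rho^{-2+\eta}\rceil$. Take the design (6) on $L$ coordinates, with $\eta/4$ in place of $\eta$, and replace each coordinate by $d/L$ copies. Then $D\ge d/L$ and $\kappa_L/L\ge L^{-1/2-\eta/4}\gtrsim\rho^{1-\eta^2/4}$. Now apply Theorem 4.1(b). ∎

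Thus logarithmically many patterns can remove almost all of the advantage of covariance estimation over mean estimation. By contrast, every design with the same number of patterns and $q\ge0.51$ needs only $d\exp(\widetilde O(1/\rho))$ samples. By Theorem 3.2(a), every such design with constant $p$ needs at most $d\exp(\widetilde O(1/\rho^2))$.

### 4.2 Sub-Gaussian data

For Gaussian data, the Frobenius constraint limits the amplification to $\sqrt{L/p}$. This protection disappears as soon as mixtures of Gaussians are allowed.

**Theorem 4.3.** For every design,
$$\inf_n\mathcal M_n(\mathcal P_{\rm sg})\ge\frac1{256}\Bigl(1\wedge\frac{\epsilon\kappa}m\Bigr),\qquad \limsup_{n\to\infty}\mathcal M_n(\mathcal P_{\rm sg})\le\frac{6\epsilon\kappa}{\pi_{\min}}.$$

The proof is in Appendices B.3 and C.4. For the designs (6), contamination $\epsilon=d^{-1/2+2\eta}$ forces constant error at every sample size. The upper bound and Theorem 3.2(a) show that the exponent $1/2$ is optimal.

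Without contamination, the same designs are harmless: averaging $X_iX_j\mathbf 1\{i,j\in S_J\}/p_{ij}$ gives mean squared Frobenius error $O(d^2/(np))$. Above the threshold, the limiting error for uniform $\pi$ is at most $6\epsilon m/(2q-1)$.

## 5 Computationally-efficient estimation

When $\epsilon\gtrsim\pi_{\min}$, a constant fraction or more of the observations in a given pattern may be contaminated. The sum-of-squares estimator of [VPHK26, Theorem 4.10] requires contamination below $1/100$, so we use a different method. It rests on the observation that taking a matrix logarithm makes $\Sigma^{\otimes L}$ linear in $\log\Sigma$.

Let $\hat\mu_a(f)$ be the sample mean of $Y_f$. For a symmetric matrix $H$, let $\Lambda(H)$ be the restriction to symmetric $L$-tensors of $\sum_{j=1}^LI^{\otimes(j-1)}\otimes H\otimes I^{\otimes(L-j)}$.

**Algorithm 1.**

1. For each $a$, compute by least squares the matrix $M_a$ on symmetric $L$-tensors over $\mathbb R^{S_a}$ given by
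$$\langle T,M_aT\rangle=\frac1{L!}\min_{\deg g<L}\hat\mu_a\bigl((\langle T,x^{\otimes L}\rangle+g(x))^2\bigr).$$
2. For each $a$, find $H^{(a)}\preceq0$ with $\|\log M_a-\Lambda(H^{(a)})\|\le3\gamma$.
3. Return a symmetric $\widehat\Sigma$ with $\|\widehat\Sigma_a-\exp H^{(a)}\|\le6\gamma/L$ for all $a$. If any step fails, return $0$.

Steps 2 and 3 are semidefinite programs. We treat these and eigendecompositions as polynomial-time primitives.

**Theorem 5.1.** Let $P\in\mathcal P_{\rm G}$, let $L\ge1$ be an integer, and let $n\ge48m(6d)^{2L}/(\epsilon\pi_{\min})^2$. Algorithm 1 runs in time $\mathrm{poly}(n)$. With probability at least $2/3$, it satisfies $\|\widehat\Sigma-\Sigma\|\le11\gamma\kappa/L$.

**Theorem 5.2.** Let $D\ge C$, and let $1\le L\le D^{1/4}$ be an integer. Suppose an SQ algorithm with tolerance $D^{-L/8}$ attains error $c(1\wedge\epsilon\kappa_L/L)$ over $\mathcal P_{\rm G}$ with probability $2/3$. Then it makes at least $e^{c\sqrt D}$ queries.

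The proofs are in Appendices B.2 and C.3. The two error levels agree up to $O(\gamma/\epsilon)$ whenever $\kappa_L\asymp\kappa$. This holds if $L\ge k$, or if $q$ exceeds $1/2$ by a constant.

In particular, fix a design and a small $\rho$, and let the atoms grow with equal sizes. Then $d^{O(\gamma\kappa/\rho)}$ samples suffice for efficient estimation, while efficient SQ algorithms need $d^{\Omega(\epsilon\kappa/\rho)}$. For the worst designs, this is doubly exponential in $m$.

## 6 Discussion

The cost of many patterns under realizable contamination is governed by the gluing constant. It is bounded when each coordinate is seen with probability bounded above one half, and it is exponential in $m$ for random designs with $m\asymp\log d$ below that threshold.

Several quantitative questions remain. Our Gaussian bounds differ by $O(\gamma/\epsilon)$, and our sub-Gaussian bounds by $O(m/\pi_{\min})$. Algorithm 1 pays $\kappa$ where the inefficient estimator pays $\kappa_L$. We also do not know the base of the worst-case exponential, beyond the upper bound $\sqrt2$.

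## A Proofs for the gluing constant

### A.1 Reduction to atoms: Proof of Lemma 3.1

Padding with zeros shows that deleting coordinates cannot increase $\kappa_L$.

Conversely, let $A$ be feasible in (1), and let $v$ be a unit vector with $|v^\top Av|=\|A\|$. Let the $j$th column of $V\in\mathbb R^{d\times k}$ be a unit vector supported on atom $j$ and parallel to the restriction of $v$ to that atom. Then $V$ is an isometry whose range contains $v$, so $\|V^\top AV\|=\|A\|$. Since $(V^\top AV)_a=V^\top A_aV$, the matrix $V^\top AV$ is feasible for the reduced design.

In dimension $k$, the Frobenius constraint is redundant when $L\ge k$. The remaining inequalities follow by taking $A=e_1e_1^\top$ and by rescaling. ∎

### A.2 All designs: Proof of Theorem 3.2

By Lemma 3.1, we may assume $d=k$. Every $A$ feasible in (1) satisfies
$$p\|A\|_F^2\le\sum_{i,j}p_{ij}A_{ij}^2=\sum_a\pi_a\|A_a\|_F^2\le L\wedge k. \tag{7}$$
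This proves the first claim of (a). Since $\kappa$ does not depend on $\pi$, the second follows by taking $\pi$ uniform, so that $p\ge1/m$. Part (b) was proved in Section 3.1.

For (c), put $\mathcal U=(\mathrm{Id}-\mathcal T)/2$. By (4), $\mathcal U$ does not increase the operator norm, and $\|A-\mathcal UA\|\le1$. Moreover, $\mathcal U$ multiplies entry $(i,j)$ by $1-p_{ij}/(2q_iq_j)\in[0,1-p/2]$. Telescoping and using (7),
$$\|A\|\le r+\|\mathcal U^rA\|_F\le r+e^{-pr/2}\sqrt{k/p}.$$
Take $r=\lceil p^{-1}\log(k/p)\rceil$. ∎

### A.3 Random designs: Proof of Theorem 3.3

Let $x^1,\dots,x^d\in\{0,1\}^m$ be the membership vectors of the coordinates. For $a\in[m]$ and $T\subseteq[m]$, define
$$\chi_a(x)=\frac{x_a-q_0}{\sqrt{q_0(1-q_0)}},\qquad u_T=\frac1{\sqrt d}\Bigl(\prod_{a\in T}\chi_a(x^i)\Bigr)_{i\in[d]}.$$
For $1\le r\le m$, let $U$ be the matrix with columns $u_T$, $|T|\le r$. Put $\Gamma(r)=q_0^{-1}\sum_{t=0}^{r-1}\theta_0^t$, with $\Gamma(0)=0$.

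**Lemma A.1.** For every design, $\kappa\ge\Gamma(r)\,\lambda_{\min}(U^\top U)/\lambda_{\max}(U^\top U)$.

*Proof.* We may assume that $U$ has full column rank. Put $\lambda_t=(-1)^t\Gamma(r-t)$. Then $\lambda_r=0$, and $\lambda_t+\theta_0\lambda_{t+1}=(-1)^t/q_0$ for $t<r$. Let
$$A=\sum_{|T|\le r}\lambda_{|T|}u_Tu_T^\top.$$
Since $U^+A(U^+)^\top=\mathrm{diag}(\lambda_{|T|})$, we have $\|A\|\ge\Gamma(r)\lambda_{\min}(U^\top U)$.

Fix $a$, and let $T\not\ni a$ with $|T|<r$. On $S_a$ we have $\chi_a=\sqrt{\theta_0}$, so $\Pi_au_{T\cup\{a\}}=\sqrt{\theta_0}\,\Pi_au_T$. Since $x_a=q_0+\sqrt{q_0(1-q_0)}\,\chi_a(x)$, we also have
$$\Pi_au_T=\sqrt{q_0}\,Uz_T,\qquad z_T=\sqrt{q_0}\,e_T+\sqrt{1-q_0}\,e_{T\cup\{a\}}.$$
Pairing $T$ with $T\cup\{a\}$ and using $\lambda_r=0$ gives
$$A_a=\sum_{T\not\ni a,\ |T|<r}(\lambda_{|T|}+\theta_0\lambda_{|T|+1})\,\Pi_au_T(\Pi_au_T)^\top=U\Bigl(\sum_{T\not\ni a,\ |T|<r}(-1)^{|T|}z_Tz_T^\top\Bigr)U^\top.$$
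The $z_T$ are orthonormal, so $\|A_a\|\le\lambda_{\max}(U^\top U)$. ∎

**Lemma A.2.** Let $\bar q=\min\{q_0,1-q_0\}$. Suppose $\bar qm\ge\max\{r,\log d\}$ and $(e^3m/r)^r\log d=o(d)$. Then, for the random sets of Theorem 3.3, $\|U^\top U-I\|\to0$ in probability.

*Proof.* The rows $\Phi_i$ of $\sqrt d\,U$ are independent and isotropic. Put $z=r/m\le\bar q$ and $N_i=\sum_a\chi_a(x^i)^2$. Then
$$\|\Phi_i\|^2\le z^{-r}\prod_a\bigl(1+z\chi_a(x^i)^2\bigr)\le z^{-r}e^{zN_i}.$$
Since $\bar q\chi_a^2\le1$ and $\mathbb E\chi_a^2=1$, we have $\mathbb Ee^{\bar qN_i}\le e^{2\bar qm}$. Jensen's inequality gives
$$\mathbb E\max_ie^{zN_i}\le(de^{2\bar qm})^{z/\bar q}\le e^{3r}.$$
Thus $\mathbb E\max_i\|\Phi_i\|^2\le(e^3m/r)^r$, and Fact 2.3 applies. ∎

We now prove the theorem. The probability that two sets coincide or one is empty is at most $m^2(1-\bar q)^d\to0$. Put $\zeta=\sqrt{2\log d/m}$. By Hoeffding's inequality and a union bound, with probability tending to one,
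$$|q_i-q_0|\le\zeta\quad\text{and}\quad|p_{ij}-q_0^2|\le\zeta\qquad\text{for all }i\ne j. \tag{8}$$

**Part (a).** Here $\zeta\to0$, so (8) implies that every pair is covered. Also $R\to\infty$ and $R\zeta\to0$. Fix $\eta\in(0,1)$; constants below may depend on $q_0$.

For the lower bound, take $r=\lfloor(1-\eta)R\rfloor$. Then $\log(e^3m/r)=(1+o(1))\log(m/\log d)$, so $(e^3m/r)^r=d^{1-\eta+o(1)}$. Lemmas A.1 and A.2 give $\kappa\ge(1-o(1))\Gamma(r)$.

For the upper bound, take $r=\lceil(1+\eta)R\rceil$ in (5). The map $\mathcal T$ multiplies diagonal entries by numbers in $[0,\theta]$. By (8), it multiplies off-diagonal entries by numbers of size at most $C\zeta$. Since $|A_{ii}|\le1$ and $\|A\|_F^2\le d/p$ as in (7),
$$\|\mathcal T^rA\|\le\theta^r+(C\zeta)^r\sqrt{d/p}=\theta^r+d^{-\eta/2+o(1)}.$$
Because $r\zeta\to0$, we have $\theta^t=(1+o(1))\theta_0^t$ uniformly over $t\le r$. Hence $\kappa\le(1+o(1))\Gamma(r+1)$.

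As $r\to\infty$, we have $\Gamma(r)\to1/(2q_0-1)$, $\Gamma(r)=2r$, or $\log\Gamma(r)\sim r\log\theta_0$ in the three respective cases. Letting $\eta\downarrow0$ proves (a).

**Part (b).** The bound on $q$ follows from (8). A Chernoff bound gives $\mathbb P(p_{ij}<q_0^2/2)\le e^{-q_0^2m/8}\le d^{-17/8}$, so a union bound proves the claim about $p$.

Take $r=\lfloor\alpha\log d\rfloor$. Then $(e^3m/r)^r=d^{\alpha\log(e^3K/\alpha)+o(1)}$, so Lemma A.2 applies. Lemma A.1 gives $\kappa\ge(1-o(1))\Gamma(r)\ge(1-o(1))\theta_0^r$. ∎

## B Proofs of upper bounds

Throughout, $\mathbb E_\Sigma$ denotes expectation under $\mathsf N(0,\Sigma)$.

### B.1 Gaussian data: Proof of Theorem 4.1(a)

**Decomposing a direction.** Fix a unit vector $v$. The map $A\mapsto(A_a,A_a/\sqrt L)_a$ embeds the symmetric matrices in an $\ell_\infty$-sum of operator-norm and Frobenius-norm spaces. On its image, the functional $A\mapsto v^\top Av$ has norm at most $\kappa_L$. By Hahn–Banach, there are symmetric $B^{(a)},C^{(a)}$ supported on $S_a\times S_a$ with
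$$vv^\top=\sum_a\bigl(B^{(a)}+C^{(a)}\bigr),\qquad \sum_a\bigl(\|B^{(a)}\|_*+\sqrt L\,\|C^{(a)}\|_F\bigr)\le\kappa_L.$$

Move the $L$ eigencomponents of $C^{(a)}$ of largest magnitude into $B^{(a)}$. The moved part has trace norm at most $\sqrt L\|C^{(a)}\|_F$, and the remainder has operator norm at most $\|C^{(a)}\|_F/\sqrt L$. With $c_a=8\|C^{(a)}\|_F/\sqrt L$, we obtain
$$vv^\top=\sum_a\bigl(B^{(a)}+c_aG^{(a)}\bigr),\qquad \sum_a\|B^{(a)}\|_*\le\kappa_L,\qquad \sum_ac_a\le\frac{8\kappa_L}L, \tag{9}$$
where $\|G^{(a)}\|\le1/8$ and $\|G^{(a)}\|_F^2\le L/64$.

**The estimator.** For each pattern $a$, we use two kinds of test functions:

- $f(x)=\langle u,x\rangle^{2L}$, for $u$ in the net of Fact 2.4 for $\mathbb R^{S_a}$;
- $f(x)=\exp(x^\top G^{(a)}x)$, with $G^{(a)}$ from (9), for each $v$ in the net for $\mathbb R^d$.

There are at most $2m9^d\le2\cdot18^d$ tests. Each satisfies $\mathbb E_\Sigma f^2\le4^L(\mathbb E_\Sigma f)^2$. For the first kind, the ratio is $\binom{4L}{2L}/\binom{2L}L\le4^L$. For the second kind, write
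$$\log\mathbb E_\Sigma e^{X^\top GX}=-\tfrac12\log\det(I-2G\Sigma)=\mathrm{tr}(G\Sigma)+\Psi_G(\Sigma),\qquad \Psi_G(\Sigma)=\sum_{j\ge2}\frac{2^{j-1}}j\mathrm{tr}\bigl((G\Sigma)^j\bigr).$$
Since $0\le-\log(1-y)-y\le y^2$ for $|y|\le1/2$, the logarithm of the ratio is $\Psi_{2G}-2\Psi_G\le8\|G\|_F^2\le L/8$.

Apply Fact 2.1 to each $Y_f$. By (2), (3) and a union bound, with probability at least $2/3$ the resulting estimates satisfy $|\log\hat\mu_f-\log\mathbb E_\Sigma f|\le2\gamma$ for all tests. Let $\widehat\Sigma$ be any matrix with $0\prec\widehat\Sigma\preceq I$ that satisfies the same inequalities. On this event such a matrix exists, and
$$|\log\mathbb E_{\widehat\Sigma}f-\log\mathbb E_\Sigma f|\le4\gamma\qquad\text{for every test }f. \tag{10}$$

**Accuracy.** Put $\Delta=\widehat\Sigma-\Sigma$. For tests of the first kind, (10) gives $|\log(u^\top\widehat\Sigma u)-\log(u^\top\Sigma u)|\le4\gamma/L$. Both variances lie in $(0,1]$, so $|u^\top\Delta u|\le4\gamma/L$. Hence $\|\Delta_a\|\le8\gamma/L$.

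Now let $G=G^{(a)}$, and let $\Sigma'$ lie on the segment from $\Sigma$ to $\widehat\Sigma$. For $j\ge2$, the matrix $G(\Sigma'G)^{j-1}$ is supported on $S_a\times S_a$ and has trace norm at most $\|G\|_F^2\|G\|^{j-2}$. Differentiating $\Psi_G$ along the segment gives
$$|\Psi_G(\widehat\Sigma)-\Psi_G(\Sigma)|\le\|\Delta_a\|\,\|G\|_F^2\sum_{j\ge2}2^{j-1}8^{-(j-2)}\le\frac\gamma3.$$
Together with (10), this yields $|\mathrm{tr}(G\Delta)|\le5\gamma$. By (9), every $v$ in the net satisfies
$$|v^\top\Delta v|\le\kappa_L\cdot\frac{8\gamma}L+\frac{8\kappa_L}L\cdot5\gamma=\frac{48\gamma\kappa_L}L.$$
Fact 2.4 completes the proof. ∎

### B.2 The efficient algorithm: Proof of Theorem 5.1

For each $a$, let $(\psi_i)$ be an orthonormal basis for the polynomials of degree at most $L$ under $\mathsf N(0,\Sigma_a)$. It has at most $(2d)^L$ elements. By (2) and Fact 2.2, each $\hat\mu_a(\psi_i\psi_j)$ has variance at most $4\cdot9^L/(n\pi_{\min}^2)$. Summed over $a,i,j$, these variances are at most $\epsilon^2/12$.

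By Markov's inequality, with probability at least $2/3$ every empirical Gram matrix is within $\epsilon/2$ of its expectation in Frobenius norm. On this event, (3) gives
$$e^{-2\gamma}\mathbb E_\Sigma f^2\le\hat\mu_a(f^2)\le e^{2\gamma}\mathbb E_\Sigma f^2$$
for all $a$ and all polynomials $f$ in $x_{S_a}$ of degree at most $L$.

By the Hermite expansion, the squared distance from $\langle T,x^{\otimes L}\rangle$ to the polynomials of lower degree, under $\mathsf N(0,\Sigma_a)$, is $L!\langle T,\Sigma_a^{\otimes L}T\rangle$. Hence, on symmetric tensors,
$$e^{-2\gamma}\Sigma_a^{\otimes L}\preceq M_a\preceq e^{2\gamma}\Sigma_a^{\otimes L}.$$
The logarithm is operator monotone, and $\log\Sigma_a^{\otimes L}=\Lambda(\log\Sigma_a)$. Therefore $\|\log M_a-\Lambda(\log\Sigma_a)\|\le2\gamma$, and Step 2 is feasible.

The eigenvalues of $\Lambda(H)$ are the sums of $L$ eigenvalues of $H$, with repetition allowed. Thus $\|\Lambda(H)\|=L\|H\|$, which gives $\|H^{(a)}-\log\Sigma_a\|\le5\gamma/L$. The formula
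$$e^H-e^{H'}=\int_0^1e^{tH}(H-H')e^{(1-t)H'}\,dt$$
shows that the exponential is $1$-Lipschitz on negative semidefinite matrices. So $\|\exp H^{(a)}-\Sigma_a\|\le5\gamma/L$.

Step 3 is therefore feasible, and its output satisfies $\|(\widehat\Sigma-\Sigma)_a\|\le11\gamma/L$ for all $a$. The definition of $\kappa$ gives the error bound. All matrices involved have at most $(2d)^L\le n$ rows, which gives the running time. ∎

### B.3 Sub-Gaussian data: Proof of Theorem 4.3 upper bound

Here $\Sigma=\mathrm{Cov}(P)\preceq I$. By (2), the expectation of the matrix $\hat\mu_a(x_{S_a}x_{S_a}^\top)$ is within $e^\gamma-1=2\epsilon/\pi_{\min}$ of $\Sigma_a$. Its entries have variance $O(1/(n\pi_{\min}^2))$, uniformly over the class. For large $n$, with probability at least $2/3$, all $m$ matrices are within $3\epsilon/\pi_{\min}$ of their targets. Any symmetric matrix consistent with these bounds has error at most $6\epsilon\kappa/\pi_{\min}$. ∎

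## C Proofs of lower bounds

### C.1 The Gaussian construction

Let $\phi_E$ be the density of $\mathsf N(0,I+E)$, in any dimension, and put $\phi=\phi_0$.

**Lemma C.1.** Let $L\ge1$ be an integer and let $s\le\epsilon/(200L)$. Suppose $E$ is symmetric with $\|E\|\le s$ and $\|E\|_F^2\le s^2L$. Then there is a probability density $F$ with the same moments as $\phi$ up to degree $L$, such that
$$|F/\phi_E-1|\le\epsilon/2\qquad\text{and}\qquad\chi^2(F,\phi)\le\epsilon^24^{-L}.$$

*Proof.* Expectations and norms are taken under $\phi_E$. Put $Z=\log(\phi/\phi_E)$ and $t=100L/\epsilon$, and let $e_j$ be the eigenvalues of $E$. For $1\le|\lambda|\le t$ we have $|\lambda e_j|\le1/2$, so
$$\log\mathbb Ee^{\lambda Z}=\tfrac12\sum_j\bigl[\lambda\log(1+e_j)-\log(1+\lambda e_j)\bigr]\le\lambda^2\|E\|_F^2.$$
In particular, $\mathbb Ee^{t|Z|}\le2e^{L/4}$ and $\mathbb Ee^{-Z}\le2$.

Let $h=(e^Z-1)\mathbf 1\{|Z|>\epsilon/8\}$. Since $|e^Z-1|\le\epsilon e^{2|Z|/\epsilon}$,
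$$\mathbb E[h^2e^{|Z|}]\le\epsilon^2\,\mathbb E\bigl[e^{5|Z|/\epsilon}\mathbf 1\{|Z|>\epsilon/8\}\bigr]\le2\epsilon^2e^{L/4-(100L-5)/8}\le\epsilon^210^{-4L}.$$
By Fact 2.2, every polynomial $f$ of degree at most $L$ satisfies
$$|\mathbb E[hf]|\le\|h\|_2\|f\|_2\le\epsilon30^{-L}\|f\|_1.$$
By Hahn–Banach, there is a function $g$ with $|g|\le\epsilon30^{-L}$ and $\mathbb E[gf]=\mathbb E[hf]$ for all such $f$. Define
$$F=(e^Z-h+g)\phi_E=\phi+(g-h)\phi_E.$$
The first expression gives $|F/\phi_E-1|\le e^{\epsilon/8}-1+\epsilon/30\le\epsilon/2$. The second shows that $F$ has the required moments, including total mass one. Finally,
$$\chi^2(F,\phi)=\mathbb E[(g-h)^2e^{-Z}]\le4\epsilon^2900^{-L}+2\epsilon^210^{-4L}\le\epsilon^24^{-L}.\qquad∎$$

Choose $D$ coordinates from each atom, and identify their span with $\mathbb R^k\otimes\mathbb R^D$. Let $A\in\mathbb R^{k\times k}$ attain $\kappa_L$ for the reduced design. For a unit vector $w\in\mathbb R^D$, put
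$$s=\min\Bigl\{\frac\epsilon{200L},\frac1{2\kappa_L}\Bigr\},\qquad \Sigma_w=I+sA\otimes ww^\top,$$
where the perturbation is zero on the unchosen coordinates. The eigenvalues of $\Sigma_w$ lie in $[1/2,3/2]$. Dividing the data by $\sqrt2$ places these laws in $\mathcal P_{\rm G}$ and changes only constants, so we ignore this normalization. We have
$$\|\Sigma_w-I\|=s\kappa_L,\qquad \|\Sigma_w-\Sigma_{w'}\|=s\kappa_L\sqrt{1-\langle w,w'\rangle^2}. \tag{11}$$

Let $\xi_{a,w}$ collect the inner products of $w$ with the chosen coordinates of each atom in $S_a$. Under $\mathsf N(0,\Sigma_w)$, the density of $X_{S_a}$ is $(\phi_{sA_a}/\phi)(\xi_{a,w})\,\phi(x_{S_a})$. Let $F_a$ be given by Lemma C.1 with $E=sA_a$, and put $b=1-\epsilon/2$.

For a contaminated observation, draw $a\sim\pi$ and set $J=a$ with probability
$$\frac{b\,(F_a/\phi_{sA_a})(\xi_{a,w})-(1-\epsilon)}{\epsilon}.$$
Otherwise set $J=0$. This probability lies in $[0,1]$ by Lemma C.1. The resulting law $Q_w$ of one observation has density $b\pi_a(F_a/\phi)(\xi_{a,w})\,\phi(x_{S_a})$ on $\{J=a\}$, and mass $1-b$ on $\{J=0\}$.

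Let $Q_0$ be the law with $\phi$ in place of each $F_a$. It arises from $\mathsf N(0,I)$ by keeping contaminated observations with probability $1/2$. The function $\ell_w=dQ_w/dQ_0-1$ equals $(F_a/\phi-1)(\xi_{a,w})$ on $\{J=a\}$ and vanishes on $\{J=0\}$. Under $Q_0$, the vectors $\xi_{a,w}$ and $\xi_{a,w'}$ are standard Gaussian with cross-covariance $\langle w,w'\rangle I$. Fact 2.2 therefore gives
$$|\mathbb E_{Q_0}\ell_w\ell_{w'}|\le\epsilon^24^{-L}\,|\langle w,w'\rangle|^{L+1}. \tag{12}$$

### C.2 Gaussian data: Proof of Theorem 4.1(b)

Take $M=\lfloor e^{D/16}\rfloor$ vectors from Fact 2.4 with $\nu=1/2$. By (11), the closed balls of radius $s\kappa_L/3$ around $I$ and the $\Sigma_w$ are disjoint.

Suppose an estimator lands in the correct ball with probability at least $2/3$ under $Q_0^{\otimes n}$ and under every $Q_w^{\otimes n}$. For some $w$, the event $\mathcal E_w$ of landing in the ball around $\Sigma_w$ has $Q_0^{\otimes n}(\mathcal E_w)\le1/(3M)$. By Cauchy–Schwarz and (12),
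$$\frac49\le Q_w^{\otimes n}(\mathcal E_w)^2\le\frac{(1+\epsilon^24^{-L})^n}{3M}.$$
Hence $n\epsilon^24^{-L}\ge\log(4M/3)\gtrsim D$, including when $M=1$. This contradicts the assumption on $n$ if $c$ is small enough. Since $s\kappa_L\asymp1\wedge\epsilon\kappa_L/L$, the claim follows. ∎

### C.3 Statistical queries: Proof of Theorem 5.2

We use the pairwise-correlation argument of [FGRVX17]. Take $M=\lfloor e^{\sqrt D/4}\rfloor$ vectors from Fact 2.4 with $\nu=D^{-1/4}$, and put $\tau=D^{-L/8}$. Say that a query $f$ *separates* $w$ if $|\mathbb E_{Q_0}f\ell_w|>\tau$.

Suppose $f$ separates $N$ vectors. Summing over them with suitable signs and using (12),
$$N^2\tau^2\le\mathbb E_{Q_0}\Bigl(\sum_w\pm\ell_w\Bigr)^2\le\frac{N+N^2\tau^2}{16}.$$
Hence $N\le\tau^{-2}\le\exp(D^{1/4}\log D)$.

Fix the internal randomness of the algorithm and run it with exact answers for $Q_0$. An oracle for $Q_w$ may give these same answers unless some query separates $w$. By (11), the output of this run is within $s\kappa_L/3$ of at most one $\Sigma_w$. With fewer than $e^{c\sqrt D}$ queries, the success probability averaged over $w$ is therefore at most $(e^{c\sqrt D}\tau^{-2}+1)/M$. This is below $2/3$ for small $c$ and large $D$. ∎

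### C.4 Sub-Gaussian data: Proof of Theorem 4.3 lower bound

Let $A$ attain $\kappa$, and put $s=\min\{\epsilon/4,\,2m/\kappa\}$. For $t\in\{0,s\}$ and $u\in[-2,2]^m$, define
$$\Sigma(t,u)=\frac12I+\frac1{16m}\Bigl(tA+\sum_{a=1}^mu_aA_a\Bigr).$$
Its eigenvalues lie in $[1/4,3/4]$, so every mixture of the laws $\mathsf N(0,\Sigma(t,u))$ belongs to $\mathcal P_{\rm sg}$. Within one pattern, changing $t$ is the same as shifting one coordinate of $u$:
$$\Sigma(s,u)_a=\Sigma(0,u+se_a)_a. \tag{13}$$

Let $P_t$ be the mixture in which the $u_a$ are independent with density $h(y)=(1-|y|)_+$. Define $V_a$ like $P_0$, except that $u_a$ is uniform on $[-2,2]$. Write $f_{t,a}$ and $v_a$ for the densities of $X_{S_a}$ under $P_t$ and $V_a$. Since $|h(y-s)-h(y)|\le s\mathbf 1\{|y|\le2\}$, identity (13) gives
$$|f_{s,a}-f_{0,a}|\le4s\,v_a.$$

Consider the two base distributions
$$P=\tfrac12P_0+\tfrac12\sum_a\pi_aV_a,\qquad P'=\tfrac12P_s+\tfrac12\sum_a\pi_aV_a.$$
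On $\{J=a\}$, the density contributed by uncontaminated observations under $P'$ minus that under $P$ is
$$\delta_a=\tfrac12(1-\epsilon)\pi_a(f_{s,a}-f_{0,a}),\qquad\text{and}\qquad|\delta_a|\le\tfrac12\epsilon\pi_av_a.$$

We use the contaminated observations to cancel this difference. Suppose a contaminated $X$ was drawn from the component $V_a$. Under $P$, set $J=a$ with probability $\delta_a^+/(\tfrac12\epsilon\pi_av_a)$, evaluated at $X_{S_a}$. Under $P'$, use the negative part $\delta_a^-$ instead. In all other contaminated cases, set $J=0$.

These mechanisms add the densities $\delta_a^+$ and $\delta_a^-$, respectively. The two observed laws therefore agree on every $\{J=a\}$ with $a\ge1$, and hence also on $\{J=0\}$. On the other hand,
$$\|\mathrm{Cov}(P')-\mathrm{Cov}(P)\|=\frac{s\kappa}{32m}=\min\Bigl\{\frac{\epsilon\kappa}{128m},\frac1{16}\Bigr\}.$$
For every $n$, no estimator can have error less than half this distance with probability $2/3$ under both distributions. ∎
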